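# The Exact Convergence Order of Iteratively Reweighted Least Squares for Sparsity Regularized Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng and Fan proposed an iteratively reweighted least squares (IRLS) algorithm for an $\ell_{2,r}$ loss $(0<r\le2)$ with an $\ell_{2,p}$ regularizer $(0<p\le1)$. They stated that it converges to a stationary point with order at least $\min(2-r,2-p)$. We show that this order can fail with three classes, and we determine the true one. For almost every rescaling of the data and almost every choice of initial weights, the algorithm converges to a local minimizer with quadratic growth. The order is exactly $2-r$ or $2-p$ if the vanishing residuals determine the limit and all have exponent below 1. In every other case convergence is linear with an explicit factor. If $r<2$ and the vanishing residuals do not determine the limit, this factor is at least $\min(2-r,2-p)/\operatorname{rank}Y$, where $Y$ is the label matrix. General position of the data is assumed only when $p=1$ or $1\le r<2$.

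## 1. Introduction

Row-sparse regression is a standard way to select features shared by several classes. Nie et al. (2010) used the $\ell_{2,1}$-norm for both the loss and the regularizer. Peng & Fan (2017) allowed two independent exponents $r$ and $p$ and solved the resulting problem by IRLS. Their Theorems 2 and 3 assert convergence to a stationary point with order at least $\min(2-r,2-p)$. These statements allow the limit to be a saddle point, and for $r>1$ they do not give even a linear rate.

The order $2-p$ comes from problems with a single response. It is known for FOCUSS near a sparse solution (Gorodnitsky & Rao, 1997; Xie et al., 2017), and for smoothed IRLS under null space or range space conditions (Daubechies et al., 2010; Peng et al., 2022). In that setting the stable fixed points are sparse (Rao et al., 2003). Vector residuals can behave differently, as the linear local rate of Weiszfeld's method shows (Katz, 1974).

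To find the typical order, one must know which limits are typical. The usual stable manifold argument needs a nonsingular iteration map (Lee et al., 2019). Bai et al. (2024) arranged this by damping a linearized reweighting scheme for a smooth loss; see also arXiv:2612.49702 on saddle avoidance without strict complementarity. Damping destroys superlinear convergence, however, and the undamped IRLS map can be singular everywhere.

We analyze the iteration without damping or smoothing. Theorems 1 and 2 hold for all data and all initial weights. They give convergence with finite length and a condition for superlinear order, which can be as high as $\max(2-r,2-p)$. Theorem 3, our main result, gives local optimality and the exact order for almost every rescaling and start. Nondegeneracy and strict complementarity are proved along the way, so a Newton correction has order two (Corollary 1). Table 1 compares the guarantees.

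Table 1: Guarantees for nonconvex IRLS

| Work | Setting | Conclusion |
|---|---|---|
| Gorodnitsky & Rao; Xie et al. | one response, equality constraints | local order $2-p$ |
| Daubechies et al.; Peng et al. | one response, smoothing, recovery condition | local order $2-p$ |
| Bai et al. | one response, smooth loss, damping | strict saddles avoided |
| Peng & Fan | $\ell_{2,r}+\ell_{2,p}$ | stationary limit; stated order fails (Section 5.1) |
| This paper | $\ell_{2,r}+\ell_{2,p}$, generic scaling and start | local minimizer; exact order or exact linear factor |

## 2. The feature selection model

Let $X\in\mathbb R^{m\times n}$ and $Y\in\mathbb R^{m\times c}$ have rows $x_i$ and $y_i$, and let $N=m+n$. For a sample $i\le m$ put $(a_i,b_i,q_i)=(x_i,y_i,r)$. For a feature $i=m+j$ put $(a_i,b_i,q_i)=(e_j^T,0,p)$. Given $\mu\in(0,\infty)^N$, we minimize
$$
\mathcal J(W)=\sum_{i=1}^N\mu_i\|u_i(W)\|^{q_i},\qquad u_i(W)=a_iW-b_i,\qquad W\in\mathbb R^{n\times c}. \tag{1}
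$$
Norms and inner products are Euclidean or Frobenius. The choice $\mu=(1,\dots,1,\lambda,\dots,\lambda)$ gives the objective $\|XW-Y\|_{2,r}^r+\lambda\|W\|_{2,p}^p$ of Peng & Fan.

Varying $\mu$ is the same as rescaling the data. For positive diagonal $D_1,D_2$, their objective for $(D_1XD_2,D_1Y)$, evaluated at $D_2^{-1}W$, is (1) with $\mu_i=(D_1)_{ii}^r$ and $\mu_{m+j}=\lambda(D_2)_{jj}^{-p}$. The iterations correspond under this substitution. A statement for almost every $\mu$ therefore applies to their objective, at any fixed $\lambda$, for almost every rescaling.

Let $I=\{i:q_i<2\}$ and $Z(W)=\{i\in I:u_i(W)=0\}$. For $Z\subset I$ define
$$
\mathcal A_Z=\{W:u_i(W)=0\ \ \forall i\in Z\},\qquad K_Z=\{z\in\mathbb R^n:a_iz=0\ \ \forall i\in Z\}.
$$
We call $W$ a *vertex* if $K_{Z(W)}=\{0\}$. A set $S\subset Z(W)$ *covers* $W$ if every $a_i$ with $u_i(W)\ne0$ lies in the span of $\{a_j:j\in S\}$.

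The data are in *general position* if any $n$ of the $a_i$ are independent and no $W$ makes $n+1$ of the $u_i$ vanish. If $Y$ has no zero row, this holds for almost every $X$. Indeed, choose $v$ so that $Yv$ has no zero entry. It suffices that all minors of $[X,Yv]$ be nonzero, and each is a nonzero polynomial in $X$.

## 3. The IRLS iteration

Let $\mathcal O=(0,\infty)^I$. For $\nu\in\mathcal O$ put $s_i=\mu_iq_i\nu_i^{q_i-2}$ for $i\in I$, and $s_i=2\mu_i$ otherwise. Define
$$
\widehat W(\nu)=\arg\min_W\sum_is_i\|u_i(W)\|^2,\qquad \Phi(\nu)=\big(\|u_i(\widehat W(\nu))\|\big)_{i\in I}. \tag{2}
$$
If $\nu_i=0$, the $i$-th term is replaced by the constraint $u_i(W)=0$. This is the inverse-weight convention of Nie et al. (2010).

> **Algorithm 1** (Peng & Fan, 2017). Choose $\nu_0\in\mathcal O$. For $k=0,1,\dots$ compute $W_{k+1}=\widehat W(\nu_k)$ and $\nu_{k+1}=\Phi(\nu_k)$.

Their initialization by identity matrices is the $\nu_0$ for which all $s_i=2\mu_i$. For $\nu\in\mathcal O$ write
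$$
M=\sum_is_ia_i^Ta_i,\qquad h_i=s_iM^{-1}a_i^T,\qquad g_i=s_iu_i(\widehat W(\nu)).
$$
Then
$$
\sum_ia_i^Tg_i=0,\qquad \Phi_j(\nu)=\frac{\nu_j^{2-q_j}\|g_j\|}{\mu_jq_j}\quad(j\in I). \tag{3}
$$

We call $W^*$ a *fixed point* if it is a critical point of $\mathcal J$ restricted to $\mathcal A_{Z(W^*)}$. At a fixed point we write $Z=Z(W^*)$, $R=I\setminus Z$, $K=K_Z$ and $\nu_i^*=\|u_i(W^*)\|$. Let $s_i^*$ $(i\notin Z)$ be the corresponding weights, and let $v_i=u_i(W^*)/\nu_i^*$ for $i\in R$. Put
$$
M_0=\sum_{i\notin Z}s_i^*a_i^Ta_i,\qquad G^*=\sum_{i\notin Z}s_i^*a_i^Tu_i(W^*),\qquad P=Q(Q^TM_0Q)^{-1}Q^T,
$$
where the columns of $Q$ form a basis of $K$, and $P=0$ at a vertex.

The fixed point condition is $PG^*=0$. Equivalently, $G^*=-\sum_{j\in Z}a_j^Tg_j^*$ for some row vectors $g_j^*$. These multipliers are unique in general position.

On the space $K^c$ of matrices with columns in $K$, define
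$$
\mathcal LH=\sum_{j\in R}(2-q_j)s_j^*\langle v_j,a_jH\rangle\,Pa_j^Tv_j. \tag{4}
$$
Since $PM_0H=H$ on $K^c$, this operator is self-adjoint and positive semidefinite for the inner product $\langle H,M_0H'\rangle$. Differentiating (1) twice along $K^c$ gives
$$
\nabla^2(\mathcal J|_{\mathcal A_Z})(W^*)[H,H]=\langle H,M_0(H-\mathcal LH)\rangle. \tag{5}
$$
The operator $\mathcal L$ factors through $H\mapsto(\langle v_i,a_iH\rangle)_{i\in R}$. Reversing the two factors shows that it has the same nonzero eigenvalues, with multiplicity, as the matrix
$$
\Gamma_{ij}=(2-q_j)s_j^*\,(a_iPa_j^T)\,\langle v_i,v_j\rangle,\qquad i,j\in R. \tag{6}
$$

## 4. Convergence analysis and exact order

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants and refer to all large $k$, or to all $\nu$ near $\nu^*$. The constants may depend on the problem and on the orbit.

### 4.1 Arbitrary data and initial weights

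We use the following known inequality. It is Theorem 1 of Kurdyka (1998), in the form for submanifolds given by Bolte et al. (2007). The power form holds because the structure in question is o-minimal and polynomially bounded (Miller, 1994).

**Lemma 1.** *Let $f>0$ be a $C^1$ function on a bounded submanifold of a Euclidean space, both definable in the real field with real power functions. There are $\gamma\in(0,1/2)$ and $\delta>0$ such that $\|\nabla f\|\ge\delta f^{1-\gamma}$ wherever $f<\delta$.*

We apply it after a change of variables that absorbs the singular weights. Related scaled inequalities are used for Bregman methods by Chen & So (2026) and Chen et al. (2026).

**Theorem 1.** *For all $X,Y,\mu,r,p$ and $\nu_0$, we have $\sum_k\|W_{k+1}-W_k\|<\infty$. The limit $W^*$ is a fixed point, and $\varepsilon_k:=\|W_k-W^*\|=O(k^{-a})$ for some $a>0$.*

*Proof.* For $k\ge1$ let $\|H\|_{W_k}^2=\sum_{i\notin Z(W_k)}s_i(\nu_k)\|a_iH\|^2$ and $\Delta_k=\|W_{k+1}-W_k\|_{W_k}$. Concavity of $t^{q_i/2}$ and the normal equations of (2) give
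$$
\mathcal J(W_k)-\mathcal J(W_{k+1})\ge\tfrac12\sum_{i\notin Z(W_k)}s_i(\nu_k)\big(\|u_i(W_k)\|^2-\|u_i(W_{k+1})\|^2\big)=\tfrac12\Delta_k^2. \tag{7}
$$
Since $\mathcal J$ is coercive, the iterates are bounded. The feature weights are therefore bounded below, and $\|W_{k+1}-W_k\|\lesssim\Delta_k$.

The sets $Z(W_k)$ increase and eventually equal some $Z_\infty$. Let $\mathcal J_\infty=\lim\mathcal J(W_k)$ and $f_k=\mathcal J(W_k)-\mathcal J_\infty$. If some $f_k=0$, the sequence is eventually constant. Otherwise its tail lies in
$$
F=\{W:Z(W)=Z_\infty,\ \mathcal J_\infty<\mathcal J(W)<\mathcal J(W_1)+1\},
$$
a bounded, relatively open subset of $\mathcal A_{Z_\infty}$. By the normal equations, $W_k-W_{k+1}$ is the gradient of $\mathcal J|_F$ at $W_k$ in the metric $\|\cdot\|_W$.

Embed $F$ by $\iota(W)=(\|u_i(W)\|^{q_i/2-1}u_i(W))_{i\notin Z_\infty}$. The singular values of the derivative of $u\mapsto\|u\|^{q/2-1}u$ lie between $\frac q2\|u\|^{q/2-1}$ and $\|u\|^{q/2-1}$. Hence the metric induced by $\iota$ is uniformly equivalent to $\|\cdot\|_W$. Lemma 1 on the bounded manifold $\iota(F)$ gives $\Delta_k\gtrsim f_k^{1-\gamma}$. With (7),
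$$
f_k^\gamma-f_{k+1}^\gamma\ge\tfrac\gamma2f_k^{\gamma-1}\Delta_k^2\gtrsim\Delta_k,\qquad f_k-f_{k+1}\gtrsim f_k^{2-2\gamma}.
$$
The first inequality gives finite length and $\varepsilon_k\lesssim f_k^\gamma$. The second gives $f_k=O(k^{-1/(1-2\gamma)})$.

Finally, test the normal equations against matrices with columns in $K_{Z(W^*)}$. Only indices outside $Z(W^*)$ contribute, and their weights converge. In the limit $PG^*=0$. □

**Lemma 2.** *Let $W^*$ be a fixed point, and let $\nu\to\nu^*$ in $\mathcal O$.*

*(a) All $h_i$ and $g_i$ stay bounded, $M^{-1}\to P$, $\widehat W(\nu)\to W^*$, and $\sum_{j\in Z}a_j^Tg_j\to-G^*$.*

*(b) If $S$ covers $W^*$, then $\|\widehat W(\nu)-W^*\|\lesssim\max_{j\in S}\nu_j^{2-q_j}$.*

*Proof.* For a matrix $A$ of full column rank, $(A^TDA)^{-1}A^TD$ is bounded uniformly over positive diagonal $D$ (Stewart, 1989; Todd, 1990). Thus the $h_i$ are bounded. The normal equations give
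$$
M(\widehat W-W^*)=-G,\qquad G:=\sum_{i\notin Z}s_ia_i^Tu_i(W^*)\to G^*. \tag{8}
$$
Hence $g_j=-h_j^TG$ is bounded for $j\in Z$.

The feature weights are bounded below, so $z=M^{-1}f$ is bounded for each fixed $f\in\mathbb R^n$. Since $\sum_{j\in Z}s_j(a_jz)^2\le f^Tz$ and these $s_j$ tend to infinity, every cluster point $z_0$ lies in $K$. It also satisfies $Q^TM_0z_0=Q^Tf$, so $z_0=Pf$. Thus $M^{-1}\to P$, and $\widehat W-W^*\to-PG^*=0$. The rest of (a) follows from (3).

If $S$ covers $W^*$, then $G=\sum_{j\in S}a_j^T\gamma_j$ with bounded rows $\gamma_j$. So $\widehat W-W^*=-\sum_{j\in S}h_j\gamma_j/s_j$, which proves (b). □

**Theorem 2.** *If $\{j\in Z:q_j\le\theta\}$ covers the limit $W^*$, then $\varepsilon_{k+1}\lesssim\varepsilon_k^{2-\theta}$.*

*Proof.* Lemma 2(b) extends to $\nu$ with zero entries, since the constrained solution is the limit of the penalized ones. For $j\in Z$ we have $\nu_{k,j}\le\|a_j\|\varepsilon_k$. □

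The order $\min(2-r,2-p)$ is therefore correct whenever the limit is a vertex. If $r<p$ and the exactly fitted samples span $\mathbb R^n$, the order is at least $2-r=\max(2-r,2-p)$. It is then superlinear even for $p=1$.

### 4.2 Generic coefficients and initial weights

For the rest of Section 4, assume that $Y$ has no zero row, that $X$ has no zero column, and that one of the following holds:

- **(A)** $p<1$ and $r\in(0,1)\cup\{2\}$, with no further condition on the data;
- **(B)** the data are in general position, with any $0<p\le1$ and $0<r\le2$.

The exceptional sets below are Borel or definable, so Fubini's theorem applies to them.

**Lemma 3.** *For almost every $\mu$ there are at most countably many fixed points, and each has the following properties.*

*(a) The number $1$ is not an eigenvalue of $\Gamma$.*

*(b) Let $j\in Z$. If $q_j=1$, then $\|g_j^*\|\ne\mu_j$. If $q_j>1$, then $g_j^*\ne0$.*

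*(c) If $W^*$ is a vertex and $G^*=\sum_{j\in S}a_j^T\gamma_j$ with $S\subset Z$, then $S$ covers $W^*$.*

*Proof.* Fix the $\mu_i$ with $i\notin I$, and fix $Z\subset I$ with $\mathcal A_Z\ne\emptyset$. For $s\in(0,\infty)^R$ let $W_Z(s)$ minimize $\sum_{i\notin Z}s_i\|u_i\|^2$ on $\mathcal A_Z$. On the open set where its residuals in $R$ are nonzero, put
$$
\Psi_i(s)=s_i\|u_i(W_Z(s))\|^{2-q_i}/q_i,\qquad i\in R.
$$
Fixed points with zero set $Z$ correspond to solutions of $\Psi(s)=\mu_R$. At a solution $\partial W_Z/\partial s_j=-Pa_j^Tu_j$, so
$$
\frac{\partial\log\Psi_i}{\partial\log s_j}=\delta_{ij}-\frac{2-q_i}{\nu_i^*}\,\Gamma_{ij}\,\frac{\nu_j^*}{2-q_j}.
$$
This matrix is similar to $\mathrm{Id}-\Gamma$. By Sard's theorem, almost every $\mu_R$ is a regular value of $\Psi$. Then (a) holds, and the solutions are isolated and hence countable.

Part (b) concerns only case (B). The fixed points with zero set $Z$ and their multipliers do not depend on $\mu_Z$. Almost every $\mu_j$ therefore differs from all the values $\|g_j^*\|$.

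Suppose $q_j>1$, so that $I=\{1,\dots,N\}$. Extend $Z$ to a set $B$ of size $n$, and choose $z$ with $a_jz=1$ and $a_iz=0$ for $i\in B\setminus\{j\}$. The $j$-th multiplier of $W_Z(s)$ is the rational function
$$
-\sum_{i\notin B}(a_iz)\,s_i\,u_i(W_Z(s)).
$$
As the weights in $B\setminus Z$ tend to infinity, $W_Z(s)$ tends to the single point $W_B$ of $\mathcal A_B$. General position gives $a_iz\ne0$ and $u_i(W_B)\ne0$ for all $i\notin B$, and such $i$ exist. So the rational function is not identically zero. Its zero set is null, and so is the image of that set under the smooth map $\Psi$. This proves (b).

There are finitely many vertices, and at each one $G^*$ is linear in $\mu$. If $S$ does not cover the vertex, the coefficient of some $\mu_i$ lies outside the subspace $\{\sum_{j\in S}a_j^T\gamma_j\}$. Then $G^*$ lies outside it for almost every $\mu$. □

The next lemma replaces invertibility of the iteration map. Its proof uses the fact that almost any weight vector is a fixed point for a suitable $\mu$.

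**Lemma 4.** *For almost every $\mu$ the following hold.*

*(a) For almost every $\nu_0$, the orbit stays in $\mathcal O$.*

*(b) Let $U\subset\mathcal O$ be open, let $E'$ be Borel, and suppose $E=U\cap\Phi^{-1}(E')$ is null. Then for almost every $\nu_0$, the orbit never visits $E$.*

*Proof.* Use the weights $s=(s_i)_{i\in I}$ as coordinates, and let $D(s)=(\|u_i(\widehat W)\|^2)_{i\in I}$. This rational map does not depend on $\mu_I$. It is the gradient of $s\mapsto\min_W\sum_is_i\|u_i(W)\|^2$, so $D'(s)$ is symmetric.

No component of $D$ vanishes identically. To see this, give all features the weight $t\to\infty$. Then $u_i(\widehat W)\to-y_i\neq0$ for each sample, and $t\widehat W\to\sum_{i\le m}s_ix_i^Ty_i$. The last matrix has no zero row for almost all sample weights. If $r=2$, these weights are $2\mu_i$, and we fix such a choice. Thus, for almost every $s$, we have $D(s)>0$ and $D'(s)$ has its maximal rank $\ell$.

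In these coordinates the iteration is $T_\mu(s)=(\mu_iq_iD_i(s)^{q_i/2-1})_{i\in I}$. Its derivative is $-\Lambda_\mu(s)D'(s)$ with $\Lambda_\mu(s)$ positive diagonal. Fix $s$ as above and consider
$$
D'(T_\mu(s))\,\Lambda_\mu(s)\,D'(s).
$$
This matrix has rank at most $\ell$ and is analytic in $\mu_I\in(0,\infty)^I$. For one value of $\mu_I$ we have $T_\mu(s)=s$. There it equals $D'(s)^T\Lambda_\mu(s)D'(s)$, which has rank $\ell$. Hence it has rank $\ell$ for almost every $\mu_I$. Also $D(T_\mu(s))>0$ for almost every $\mu_I$, because $\mu_I\mapsto T_\mu(s)$ is a linear bijection of the orthant. By Fubini's theorem, for almost every $\mu$ the open set
$$
\Omega=\{\nu\in\mathcal O:\ \Phi(\nu),\Phi^2(\nu)\in\mathcal O,\ \operatorname{rank}(\Phi^2)'(\nu)=\ell\}
$$
has full measure.

Let $\nu\in\Omega\cap\Phi^{-1}(U)$. Near $\Phi(\nu)$ the map $\Phi$ has constant rank $\ell$. It therefore maps a neighborhood of $\Phi(\nu)$ in $U$ submersively onto an $\ell$-dimensional manifold $\Sigma$. Since $E$ is null, $E'\cap\Sigma$ is null in $\Sigma$. Near $\nu$, the map $\Phi^2$ is a submersion into $\Sigma$, so $\Phi^{-1}(E)$ is null near $\nu$. A countable cover shows that $\Phi^{-1}(E)$ is null.

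The set $\Phi^{-1}(E)$ again has the form required in (b), now with $U=\mathcal O$. Induction proves (b). For (a), take $U=\mathcal O$ and $E'=\partial\mathcal O$. □

For a fixed point with $q_j\le1$ on $Z$, put $Z_1=\{j\in Z:q_j=1\}$ and
$$
\rho=\max\Big\{\lambda_{\max}(\mathcal L),\ \max_{j\in Z_1}\|g_j^*\|/\mu_j\Big\}, \tag{9}
$$
where empty maxima are zero.

**Lemma 5.** *At such a fixed point, $\widehat W$ is Lipschitz near $\nu^*$, and there is a matrix $L$ with*
$$
\Phi(\nu)-\Phi(\nu')=L(\nu-\nu')+o(\|\nu-\nu'\|)\quad\text{as }\nu,\nu'\to\nu^*\text{ in }\mathcal O\cup\{\nu^*\}. \tag{10}
$$
*The spectral radius of $L$ is $\rho$.*

*Proof.* Differentiating the normal equations gives
$$
\frac{\partial\widehat W}{\partial\nu_j}=\frac{2-q_j}{\nu_j}\,h_ju_j(\widehat W)=\frac{2-q_j}{\mu_jq_j}\,\nu_j^{1-q_j}h_jg_j.
$$
We find the limits of these derivatives by Lemma 2. For $j\in R$ the limit is $(2-q_j)s_j^*Pa_j^Tv_j$. For $j\in Z\setminus Z_1$ it is zero.

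If $j\in Z_1$, then (B) holds. Choose $z_j$ with $a_iz_j=\delta_{ij}$ for $i\in Z$. Expanding $Mz_j$ and using (3) gives
$$
h_j\to z_j-PM_0z_j,\qquad g_j=-\sum_{i\notin Z}(a_iz_j)g_i\to g_j^*. \tag{11}
$$
So every partial derivative has a limit. Since $\mathcal O$ is convex, $\widehat W$ is Lipschitz near $\nu^*$ and has an expansion of the form (10).

Now consider the components of $\Phi$.

- For $i\in R$, the norm is smooth at $u_i(W^*)$. Hence (10) holds for $\Phi_i$, with $L_{ij}=\Gamma_{ij}$ for $j\in R$.
- For $i\in Z\setminus Z_1$, the row $a_i$ annihilates every limiting derivative of $\widehat W$. Hence (10) holds with a zero row of $L$.
- For $i\in Z_1$, we have $\Phi_i=\nu_i\|g_i\|/\mu_i$, where $\nu_i\to0$ and $g_i$ is Lipschitz by (11). Hence (10) holds with $L_{ij}=\delta_{ij}\|g_i^*\|/\mu_i$.

The matrix $L$ is block triangular, and its spectral radius is (9). □

**Lemma 6.** *Let $\mu$ be as in Lemma 4, and let $W^*$ be as in Lemma 5 with $\rho>0$. For almost every $\nu_0$, if $W_k\to W^*$ then $\varepsilon_k^{1/k}\to\rho$.*

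*Proof.* We use the invariant cone argument from stable manifold theory. Split $\mathbb R^I=\mathcal E^+\oplus\mathcal E^-$ according to the eigenvalues of $L$ of modulus $\rho$ and of smaller modulus. Choose $0<\sigma<\tau<\rho$ and norms such that $\|Ld\|\ge\tau\|d\|$ on $\mathcal E^+$ and $\|Ld\|\le\sigma\|d\|$ on $\mathcal E^-$. Use the maximum of the two norms on the sum.

Let $\delta=(\tau-\sigma)/3$. Let $U$ be the intersection of $\mathcal O$ with an open ball about $\nu^*$ on which the error in (10) is at most $\delta\|\nu-\nu'\|$. Suppose two points of $U\cup\{\nu^*\}$ have their difference in the cone $\mathcal C=\{d:\|d^+\|\ge\|d^-\|\}$. Then the difference of their images also lies in $\mathcal C$, and its norm is at least $\tau-\delta$ times as large.

Let $E$ be the Borel set of points whose orbits stay in $U$ and satisfy
$$
\limsup_k\|\Phi^k(\nu)-\nu^*\|^{1/k}\le\sigma+\delta.
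$$
Since $\sigma+\delta<\tau-\delta$, distinct points of $E$ cannot differ by an element of $\mathcal C$. So $E$ meets each translate of $\mathcal E^+\neq\{0\}$ at most once, and is null. Moreover $E=U\cap\Phi^{-1}(E)$. By Lemma 4, almost every orbit stays in $\mathcal O\setminus E$.

Take such an orbit with $d_k=\nu_k-\nu^*\to0$. It has $d_k\ne0$ and eventually stays in $U$. If its tail avoided $\mathcal C$, then $\|d_{k+1}\|\le(\sigma+\delta)\|d_k\|$, and the tail would lie in $E$. Hence $d_k\in\mathcal C$ for all large $k$.

It follows that $d_{k+1}^+=Ld_k^++o(\|d_k^+\|)$. All eigenvalues on $\mathcal E^+$ have modulus $\rho$, so $\|d_k\|^{1/k}\to\rho$. Finally, $\|d_k\|\lesssim\varepsilon_k\lesssim\|d_{k-1}\|$. □

### 4.3 The exact order

**Theorem 3.** *Suppose $Y$ has no zero row, $X$ has no zero column, and (A) or (B) holds. For almost every $\mu$ and almost every $\nu_0$, the limit $W^*$ of Algorithm 1 has the following properties.*

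*(i) There is $\delta>0$ such that $\mathcal J(W)\ge\mathcal J(W^*)+\delta\|W-W^*\|^2$ near $W^*$.*

*(ii) Suppose $W^*$ is a vertex and $q_j<1$ for all $j\in Z$. Put $\alpha=\min_{j\in Z}(2-q_j)$ and $\beta=\max_{j\in Z}(2-q_j)$. Then $\varepsilon_k>0$ and*
$$
\varepsilon_{k+1}\asymp\varepsilon_k^{\kappa}\qquad\text{for some }\kappa\in\{\alpha,\beta\}\subset\{2-r,2-p\}.
$$
*If $\{j\in Z:2-q_j=\beta\}$ covers $W^*$, then $\kappa=\beta$. Under (B), $\kappa=\alpha$.*

*(iii) In every other case $\varepsilon_k^{1/k}\to\rho\in(0,1)$, with $\rho$ given by (9). If $r<2$ and $W^*$ is not a vertex, then*
$$
\rho\ge\frac{\min(2-r,\,2-p)}{\operatorname{rank}Y}. \tag{12}
$$

*Proof.* Take $\mu$ as in Lemmas 3 and 4. Take $\nu_0$ whose orbit stays in $\mathcal O$ and which lies outside the countably many null sets of Lemma 6. By Theorem 1 the iterates converge to a fixed point.

If $j\in Z$ had $q_j>1$, then $g_j\to g_j^*\ne0$ by Lemmas 2 and 3. By (3), $\nu_{k+1,j}/\nu_{k,j}\to\infty$, contradicting $\nu_{k,j}\to0$. So $q_j\le1$ on $Z$, and $\rho$ is defined. Lemma 6 excludes $\rho>1$, and Lemma 3 excludes $\rho=1$. Thus $\rho<1$.

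*(i)* Let $\mathcal J_0$ be the sum of the terms of (1) outside $Z$. It is smooth near $W^*$, with gradient $G^*$ there. Write $W=W^*+H+H'$ with $H\in K^c$ and $H'\perp K^c$. Then $\|H'\|\asymp\sum_{j\in Z}\|u_j(W)\|$, and as $W\to W^*$,
$$
\mathcal J(W)=\mathcal J_0(W^*+H)+\sum_{j\in Z}\big(\mu_j\|u_j(W)\|^{q_j}-\langle g_j^*,u_j(W)\rangle\big)+o(\|H'\|).
$$
By (5) and $\rho<1$, the first term exceeds $\mathcal J(W^*)$ by at least a positive multiple of $\|H\|^2$. Each summand is at least a positive multiple of $\|u_j(W)\|$, because either $q_j<1$, or $q_j=1$ and $\|g_j^*\|<\mu_j$. This proves (i).

*(ii)* We have $\varepsilon_k>0$ because the orbit stays in $\mathcal O$ and $Z\neq\emptyset$. By Lemma 3(c), $G^*$ has positive distance from each subspace $\{\sum_{j\in S}a_j^T\gamma_j\}$ for which $S\subset Z$ does not cover $W^*$. By Lemma 2(a), there is therefore $\delta>0$ such that
$$
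S_k=\{j\in Z:\|g_j(\nu_k)\|\ge\delta\}
$$
covers $W^*$ for all large $k$. Put $\eta_k=\max_{j\in S_k}\nu_{k,j}^{2-q_j}$ and $H=W_{k+1}-W^*$. For any covering set $S$, (8) and Lemma 2(b) give
$$
\eta_k\lesssim\sum_{j\in S_k}\frac{\|g_j\|^2}{s_j}\le\langle H,MH\rangle=-\langle G,H\rangle\lesssim\max_{j\in S}\|a_jH\|\lesssim\varepsilon_{k+1}\lesssim\eta_k.
$$
All these quantities are thus comparable, uniformly over the finitely many $S$. In particular,
$$
\varepsilon_k\asymp\max_{j\in S_k}\nu_{k,j},\qquad \varepsilon_{k+1}\asymp\max_{j\in S_k}\nu_{k,j}^{2-q_j}. \tag{13}
$$
Hence $\varepsilon_k^\beta\lesssim\varepsilon_{k+1}\lesssim\varepsilon_k^\alpha$, which settles the case $\alpha=\beta$.

Let $\alpha<\beta$ and $\zeta_k=\max\{\nu_{k,j}:j\in Z,\ 2-q_j=\beta\}$. By (3), $\zeta_{k+1}\lesssim\varepsilon_k^\beta$. If $\liminf\zeta_k/\varepsilon_k>0$, then $\varepsilon_{k+1}\lesssim\varepsilon_k^\beta$, so $\kappa=\beta$.

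Suppose instead that the lower limit is zero. By (13) there is $\delta'>0$ such that, whenever $\zeta_k\le\delta'\varepsilon_k$, the first maximum in (13) is attained at an index with $2-q_j=\alpha$. For such $k$,
$$
\varepsilon_{k+1}\gtrsim\varepsilon_k^\alpha,\qquad \zeta_{k+1}/\varepsilon_{k+1}\lesssim\varepsilon_k^{\beta-\alpha}.
$$
So once $\zeta_k\le\delta'\varepsilon_k$ holds at a large $k$, it holds from then on, and $\kappa=\alpha$.

If the indices with $2-q_j=\beta$ cover $W^*$, Theorem 2 forces $\kappa=\beta$. Under (B), no proper subset of $Z$ covers a vertex, so $S_k=Z$. Then (3) gives $\nu_{k+1,j}\gtrsim\nu_{k,j}^\alpha$ for an index with $2-q_j=\alpha$. Thus $-\log\varepsilon_k=O(\alpha^k)$, which forces $\kappa=\alpha$.

*(iii)* By Lemma 6 it suffices to prove $\rho>0$ and (12). If $W^*$ is a vertex, then $Z_1\ne\emptyset$ and (B) holds. No proper subset of $Z$ covers $W^*$, so Lemma 3(c) gives $g_j^*\ne0$ for all $j\in Z$. Hence $\rho>0$.

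Otherwise $d=\dim K\ge1$, and
$$
\operatorname{tr}\mathcal L=\sum_{i\in R}(2-q_i)s_i^*a_iPa_i^T,\qquad \sum_{i\notin Z}s_i^*a_iPa_i^T=\operatorname{tr}(PM_0)=d.
$$
Some feature row $a_i$ does not annihilate $K$. Its index lies in $R$, so $\operatorname{tr}\mathcal L>0$ and $\rho>0$.

If $r<2$, both sums run over the same indices, and $\operatorname{tr}\mathcal L\ge d\min(2-r,2-p)$. The rows of every $W_k$ lie in the row space of $Y$, and hence so does every $v_i$. By (4), $\operatorname{rank}\mathcal L\le d\operatorname{rank}Y$. Dividing the trace by the rank proves (12). □

With two classes and labels $\pm(1,-1)$ we have $\operatorname{rank}Y=1$. For $r,p<1$, the bound (12) is then incompatible with $\rho<1$. So the limit is a vertex and convergence is superlinear.

With more classes, order two can be restored by the standard combination of active set identification and Newton's method (see Hare & Lewis, 2004, for identification). Theorem 3 supplies the hypotheses that this method needs.

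Alongside Algorithm 1, set $V_1=W_1$ and $Z_k=\{i\in I:\nu_{k,i}\le1/k\}$. Let $V_k'=V_k$ if $\|V_k-W_k\|\le1/k$, and $V_k'=W_k$ otherwise. Obtain $V_{k+1}$ by projecting $V_k'$ orthogonally onto $\mathcal A_{Z_k}$ and taking one Newton step for $\mathcal J|_{\mathcal A_{Z_k}}$. If this is undefined, set $V_{k+1}=W_{k+1}$.

**Corollary 1.** *In the setting of Theorem 3, $V_k\to W^*$ and $\|V_{k+1}-W^*\|\lesssim\|V_k-W^*\|^2$.*

*Proof.* Since $\varepsilon_k$ decays at least geometrically, $Z_k=Z$ and $\|V_k'-W^*\|\le2/k$ for large $k$. The Hessian (5) is positive definite, so $\|V_{k+1}-W^*\|\lesssim\|V_k'-W^*\|^2\lesssim k^{-2}$. Hence $V_{k+1}'=V_{k+1}$ for all large $k$. □

## 5. Examples

### 5.1 Linear convergence with three classes

Take $m=c=3$, $n=1$ and $x_i=1$, with the labels $y_1=(1,-1,-1)$, $y_2=(-1,1,-1)$, $y_3=(-1,-1,1)$. Use the objective and the initialization of Peng & Fan. By symmetry $W_k=-t_k(1,1,1)$, where $t_1=1/(3+\lambda)$ and
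$$
t_{k+1}=T(t_k)=\frac1{3+\lambda\omega(t_k)},\qquad \omega(t)=\frac pr\,(3t^2)^{p/2-1}(3t^2-2t+3)^{1-r/2}.
$$
On $(0,1/3]$ we have $\omega'<0$, so $T'>0$. For small $\lambda$, the interval $[1/6,1/3]$ contains $t_1$ and is mapped into itself. The point $t_1$ is fixed only if $\omega(t_1)=1$, which holds for at most one $\lambda$.

For every other small $\lambda$, the sequence $t_k$ is strictly monotone with a limit $t^*\ge1/6$, and
$$
\varepsilon_{k+1}/\varepsilon_k\to T'(t^*)>0.
$$
Thus the order $\min(2-r,2-p)$ fails for all $r,p<1$. Appending zero columns to $X$ makes the limit as row-sparse as desired without changing $t_k$.

The failure is also stable. As $\lambda\to0$, the eigenvalues of $\mathcal L$ tend to $1-r/2$, $1-r/2$ and $0$. So for small $\lambda$ the limit is attracting, and it persists under perturbations of the data, the coefficients and the start. Case (iii) therefore occurs with positive measure.

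### 5.2 Sharpness of the lower bound

Take $n=1$, $x_i=1$, $m=c\ge2$, $r=p$ and all $\mu_i=1$. Let $0,y_1,\dots,y_c$ be the vertices of a regular simplex. Its centroid is a fixed point, at which $\mathcal L=\frac{2-p}{c}\,\mathrm{Id}$. This point is attracting, and (12) is an equality there. By continuity, the constant in (12) cannot be increased.

### 5.3 Exceptional coefficients

Let $\mathcal J(w)=(w-1)^2+\lambda|w|^p$ with $p<1$. For one value of $\lambda$, the derivative $\mathcal J'$ is nonnegative on $(0,\infty)$ and has a double zero $w^*$. The iteration
$$
T(w)=\frac{2}{2+\lambda pw^{p-2}}=w-\frac{\mathcal J'(w)}{2+\lambda pw^{p-2}}
$$
is increasing, with $T'(w^*)=1$. Every start above $w^*$ converges sublinearly to $w^*$, which is not a local minimizer. So Theorem 3 cannot hold for every $\mu$.

## 6. Discussion and Conclusion

The generic convergence order of IRLS for the $\ell_{2,r}+\ell_{2,p}$ model is $2-r$, $2-p$ or $1$, and the generic limit is a local minimizer. The order stated by Peng & Fan holds at vertices, which for $r,p<1$ include the generic limits of two-class problems. At other limits, for $r<2$, the same number $\min(2-r,2-p)$ divided by $\operatorname{rank}Y$ bounds the linear factor from below.

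Three questions remain open. Theorem 3 concerns almost every choice of initial weights, and we do not know whether it holds for the identity initialization. We have not removed general position when $p=1$ or $1\le r<2$. Finally, at a vertex of data not in general position, part (ii) does not always say which of its two orders occurs.

## References

Bai, L., Hu, Y., Wang, H. and Yang, X., Avoiding strict saddle points of nonconvex regularized problems. arXiv:2401.09274, 2024.

Bolte, J., Daniilidis, A., Lewis, A. and Shiota, M., Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization* 18, 2007. See Theorem 10 and Remark 8 of arXiv:math/0601530.

Chen, H., Fan, J. and So, A.M.-C., A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

Chen, H. and So, A.M.-C., On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

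Daubechies, I., DeVore, R., Fornasier, M. and Güntürk, C.S., Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics* 63, 2010.

Gorodnitsky, I.F. and Rao, B.D., Sparse signal reconstruction from limited data using FOCUSS: A re-weighted minimum norm algorithm. *IEEE Transactions on Signal Processing* 45, 1997.

Hare, W.L. and Lewis, A.S., Identifying active constraints via partial smoothness and prox-regularity. *Journal of Convex Analysis* 11, 2004.

Katz, I.N., Local convergence in Fermat's problem. *Mathematical Programming* 6, 1974.

Kurdyka, K., On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier* 48, 1998.

Lee, J.D., et al., First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176, 2019.

Miller, C., Expansions of the real field with power functions. *Annals of Pure and Applied Logic* 68, 1994.

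Nie, F., Huang, H., Cai, X. and Ding, C., Efficient and robust feature selection via joint $\ell_{2,1}$-norms minimization. *Advances in Neural Information Processing Systems*, 2010.

Peng, H. and Fan, Y., A general framework for sparsity regularized feature selection via iteratively reweighted least square minimization. *AAAI Conference on Artificial Intelligence*, 2017.

Peng, L., Kümmerle, C. and Vidal, R., Global linear and local superlinear convergence of IRLS for non-smooth robust regression. *Advances in Neural Information Processing Systems*, 2022.

Rao, B.D., et al., Subset selection in noise based on diversity measure minimization. *IEEE Transactions on Signal Processing* 51, 2003.

Stewart, G.W., On scaled projections and pseudoinverses. *Linear Algebra and its Applications* 112, 1989.

*Strict saddle avoidance and escape times in sparse optimization without strict complementarity.* Preprint, arXiv:2612.49702.

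Todd, M.J., A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research* 38, 1990.

Xie, K., He, Z., Cichocki, A. and Fang, X., Rate of convergence of the FOCUSS algorithm. *IEEE Transactions on Neural Networks and Learning Systems* 28, 2017.
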